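# Determinantal Block Sampling and the Exact Complexity of Doubly Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic optimization when the cost of a method is the number of partial derivatives it evaluates. Stochastic gradient descent evaluates all $p$ of them on every sample, whereas doubly stochastic methods use a different sample for each block of coordinates. We show that neither rule is optimal in general, and we find one that is. For $m$-strongly convex problems whose stochastic gradient has second-moment matrix at most $\Sigma$ at the optimum, the minimax squared error after $Q$ partial derivatives is $(1+o(1))(\operatorname{tr}\Sigma^{1/2})^2/(m^2Q)$. The constant is exact for every positive definite $\Sigma$, and it is up to $p$ times smaller than that of any method that uses each sample on one block of a fixed partition. It can be attained without knowing $\Sigma$, and derivatives along arbitrary directions cannot improve it. The main tool is a matrix form of importance sampling, in which blocks are drawn from a mixture of determinantal point processes. We also give an accelerated method. If the Hessian is bounded by $H$, it reaches accuracy $\epsilon$ with $O\big(\operatorname{tr}(H^{1/2})m^{-1/2}\log(1/\epsilon)+(\operatorname{tr}\Sigma^{1/2})^2/(m\epsilon)\big)$ partial derivatives. This improves on accelerated coordinate descent even without noise.

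## 1. Introduction

Training a model usually means choosing parameters that make a loss small on average over the data. Let $\theta$ be a random sample, let $f(x,\theta)$ be its loss, and let $\mathcal X\subseteq\mathbb R^p$ be closed and convex. The goal is to compute

$$x^*:=\operatorname*{argmin}_{x\in\mathcal X}F(x),\qquad F(x):=\mathbb E[f(x,\theta)].\tag{1}$$

We are concerned with problems so large that a processor should differentiate only one sample, along only a few coordinates, at a time.

Mokhtari, Koppel, and Ribeiro (2016) designed the random parallel stochastic algorithm (RAPSA) for this regime. It splits the coordinates into $B$ fixed blocks, of sizes $p_1,\dots,p_B$, and each processor updates a random block using samples of its own. They compare methods by the number $Q$ of features processed, that is, of partial derivatives evaluated. In these terms their error bound is proportional to $pK/Q$ for every $B$, where $K$ bounds $\mathbb E\|\nabla f\|^2$. Stochastic gradient descent (SGD) has the same bound. This leaves open how far randomizing over both samples and coordinates can reduce the total work.

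Coordinate methods for deterministic objectives have been studied extensively since Nesterov (2012). If the Hessian is bounded by a matrix $H$, the standard accelerated bound is $O(\sum_j\sqrt{H_{jj}/m}\,\log(1/\epsilon))$ partial derivatives (Allen-Zhu et al., 2016; Nesterov and Stich, 2017; see the survey of Gasnikov et al., 2026). Drawing blocks in proportion to principal minors gives non-accelerated rates that depend on the spectrum of $H$ (Rodomanov and Kropotov, 2020; Mutný et al., 2020). For quadratics, finer spectral bounds have been obtained by preconditioning (Dereziński and Sidford, 2025). The quantity $\operatorname{tr}H^{1/2}$ appears in Yue et al. (2023), who use dense random directions.

Stochastic block methods were analyzed by Wang and Banerjee (2014), Dang and Lan (2015), and Xu and Yin (2015), and with variance reduction for finite sums by Shen et al. (2017). A factor $p$ is unavoidable in the worst case (Acharya et al., 2021). Given a second-moment matrix $\Sigma$, importance sampling replaces $p\operatorname{tr}\Sigma$ by $(\sum_j\sqrt{\Sigma_{jj}})^2$ (Kukliansky and Shamir, 2014; Namkoong et al., 2017). This uses only the diagonal of $\Sigma$ and gains nothing when the coordinates have equal scales. Sparsifying in another basis can exploit correlations, but it starts from the full gradient (Safaryan et al., 2021). Schaden and Ullmann (2020) treat the allocation of samples to subsets of correlated outputs as an optimal design problem.

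We determine the optimal constant. It is the leftmost member of the chain

$$(\operatorname{tr}\Sigma^{1/2})^2\ \le\ \Big(\sum_{j}\sqrt{\Sigma_{jj}}\Big)^2\ \le\ \Big(\sum_{b}\sqrt{p_b\operatorname{tr}\Sigma_{bb}}\Big)^2\ \le\ p\operatorname{tr}\Sigma .\tag{2}$$

The third member is a lower bound for every method that, like RAPSA or SGD, uses each sample on one block of a fixed partition. The first inequality is strict unless $\Sigma$ is diagonal. If $\Sigma$ has constant diagonal and eigenvalues $i^{-a}$ with $a>2$, the last three members grow linearly with $p$, while the first stays bounded.

The optimal constant is attained by the determinantal parallel stochastic algorithm (DPSA) of Section 2. We accelerate it in Section 3 and remove its need to know $\Sigma$ in Section 4. Section 5 gives the guarantees and the matching lower bound, and Section 6 treats linear and logistic regression.

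The construction starts from an expectation formula of Mutný et al. (2020), which is related to the volume sampling identities of Dereziński and Warmuth (2017). Our step is to mix that formula over all scales. The mixture makes the given coordinates exactly as efficient as the best orthonormal basis. Comparisons of this kind are known up to constants in approximation theory (Krieg, 2019). To our knowledge, the exact identity and its consequences for optimization are new.

## 2. Determinantal Parallel Stochastic Algorithm (DPSA)

For $C\succ0$ and a nonempty block $S\subseteq\{1,\dots,p\}$, let $[C]_S^{-1}$ be the $p\times p$ matrix that has $(C_{SS})^{-1}$ in positions $S\times S$ and zeros elsewhere. The product $[C]_S^{-1}g$ involves only the entries of $g$ in $S$, and

$$[C]_S^{-1}C\,[C]_S^{-1}=[C]_S^{-1},\qquad \operatorname{tr}\big(C\,[C]_S^{-1}\big)=|S|.\tag{3}$$

Given a *sampling matrix* $A\succ0$, assign to each nonempty block the weight

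$$\nu_A(S):=\frac2\pi\int_0^\infty\frac{u^{2(p-|S|)}\det\big((A^2)_{SS}\big)}{\det(A^2+u^2I)}\,du,\qquad Z_A:=\sum_{S\ne\emptyset}\nu_A(S).\tag{4}$$

To estimate $\nabla F(x)$, create $n\sim\mathrm{Poisson}(Z_A)$ independent jobs and distribute them among the processors. Job $i$ draws a block $S_i$ from the law $\nu_A/Z_A$ and an independent sample $\theta_i$. It then evaluates the $|S_i|$ partial derivatives of $f(\cdot,\theta_i)$ in that block. The estimate is

$$v_A(x):=A\sum_{i=1}^n[A^2]_{S_i}^{-1}\,\nabla f(x,\theta_i).\tag{5}$$

As in RAPSA, each job has its own block and its own sample. Here, however, blocks overlap and vary in size, and an observed block also informs the estimate of the other coordinates.

For example, when $p=2$ the weights are $\nu_A(\{j\})=(A^2)_{jj}/\operatorname{tr}A$ and $\nu_A(\{1,2\})=\det A/\operatorname{tr}A$. If $A$ is nearly singular, most jobs evaluate one derivative and extrapolate the other. Rare jobs evaluate both and remove the bias.

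> **Algorithm 1: DPSA**
>
> Choose $x^1\in\mathcal X$. For $t=1,\dots,T$:
> 1. Choose a sampling matrix $A^t$.
> 2. In parallel, compute $v^t=v_{A^t}(x^t)$ as in (5).
> 3. Set $x^{t+1}=\Pi_{\mathcal X}(x^t-\gamma^tv^t)$, where $\gamma^t=1/(mt)$ and $\Pi_{\mathcal X}$ is the Euclidean projection.

**Remark.** Given its size, a block is a volume sample from $A^2$, which can be drawn in polynomial time (Kulesza and Taskar, 2012). The law of the size is given by one-dimensional integrals in the eigenvalues of $A$. Drawing blocks and forming (5) require dense linear algebra. Our bounds count partial derivatives and do not include this arithmetic.

## 3. Accelerated Determinantal Parallel Stochastic Algorithm (ADPSA)

The sampling matrix can account for curvature as well as noise. Let $\mathcal X=\mathbb R^p$, let $H$ bound the Hessian, and let $\Sigma$ bound the covariance of the stochastic gradient. Throughout the paper we write

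$$M:=\|H\|,\qquad s:=\operatorname{tr}\Sigma^{1/2}.$$

Given $\epsilon_0\ge2(F(x^0)-F(x^*))$, define

$$\tau:=\frac12\sqrt{\frac mM},\qquad \epsilon_t:=\epsilon_0\Big(1-\frac\tau2\Big)^t,\qquad A^t:=\frac1{\sqrt M}\Big(H^{1/2}+\frac{s}{\sqrt m\,\epsilon_t}\,\Sigma^{1/2}\Big).\tag{6}$$

The first term of $A^t$ controls the variance due to sampling coordinates. The second controls the variance due to sampling data, and it grows as the target error decreases.

> **Algorithm 2: ADPSA**
>
> Set $w^0=x^0$. For $t=0,1,\dots$:
> 1. Set $\tilde x^t=(x^t+\tau w^t)/(1+\tau)$.
> 2. In parallel, compute $v^t=v_{A^t}(\tilde x^t)$ with $A^t$ from (6).
> 3. Set $x^{t+1}=\tilde x^t-\frac1{2\sqrt M}H^{-1/2}v^t$.
> 4. Set $w^{t+1}=(1-\tau)w^t+\tau\tilde x^t-\frac\tau mv^t$.

## 4. Unknown Noise Covariance

When $\Sigma$ is unknown, DPSA can learn its sampling matrix from an occasional full stochastic gradient. We accumulate the matrix used by full-matrix AdaGrad (Duchi et al., 2011), and use it to choose which derivatives to evaluate. The parameters are a budget $k>0$ per iteration, a probability $\rho>0$, a threshold $\beta>0$, and regularizers $\eta\ge0$ and $\delta>0$.

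> **Algorithm 3: Adaptive DPSA**
>
> Choose $x^1\in\mathcal X$ and set $V_1=\delta I$. For $t=1,\dots,T$:
> 1. Perform iteration $t$ of Algorithm 1 with $A^t=kV_t^{1/2}/\operatorname{tr}V_t^{1/2}$.
> 2. With probability $\rho$, compute $g=\nabla f(x^t,\theta)$ on a new sample and set $V_{t+1}=V_t+gg^\top\mathbf 1\{\|g\|^2\le\beta\}+\eta I$. Otherwise set $V_{t+1}=V_t$.

## 5. Convergence Analysis

Write $R(x):=\mathbb E[\nabla f(x,\theta)\nabla f(x,\theta)^\top]$ and $\|x\|_H^2:=x^\top Hx$. We use the following assumptions.

**Assumption 1.** The functions $f(\cdot,\theta)$ and $F$ are differentiable, $\mathbb E\nabla f(x,\theta)=\nabla F(x)$, and $F$ is $m$-strongly convex on $\mathbb R^p$ with $m>0$.

**Assumption 2.** For all $x,x'\in\mathbb R^p$, we have $F(x')\le F(x)+\nabla F(x)^\top(x'-x)+\frac12\|x'-x\|_H^2$.

**Assumption 3.** The set $\mathcal X$ is compact with diameter $D$. There are $\Sigma\succ0$ and $L\ge0$ such that $R(x)\preceq\Sigma+L\|x-x^*\|I$ on $\mathcal X$.

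Assumptions 1 and 2 make $\nabla F$ Lipschitz with constant $M$. With $L=0$, Assumption 3 is a matrix version of the bounded second moment used for RAPSA. If $R$ is Lipschitz, it only requires $\Sigma\succeq R(x^*)$.

### 5.1 Convergence of DPSA

The analysis rests on the following identities.

**Lemma 1.** *For every $A\succ0$, the weights (4) are finite and satisfy*

$$\sum_{S\neq\emptyset}\nu_A(S)\,[A^2]_S^{-1}=A^{-1},\qquad \sum_{S\ne\emptyset}\nu_A(S)\,|S|=\operatorname{tr}A,\qquad Z_A\ge\|A\|_F .\tag{7}$$

**Proof.** See Appendix A.1. ∎

In particular, the mean block size $\operatorname{tr}A/Z_A$ never exceeds $\sqrt p$.

**Proposition 2.** *For every $A\succ0$, the estimate (5) uses $\operatorname{tr}A$ partial derivatives in expectation, and*

$$\mathbb E\,v_A(x)=\nabla F(x),\qquad \mathbb E\|v_A(x)-\nabla F(x)\|^2=\operatorname{tr}\big(A^{-1}R(x)\big).\tag{8}$$

**Proof.** See Appendix A.2. ∎

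Ordinary importance sampling evaluates coordinate $j$ at rate $a_j$. Its cost is $\sum_ja_j$ and its variance is $\sum_jR_{jj}/a_j$. Proposition 2 extends both formulas from diagonal matrices to all positive definite matrices.

The best matrix is found from the Cauchy–Schwarz inequality for $A^{1/2}$ and $A^{-1/2}X^{1/2}$. For $A,X\succ0$,

$$\phi(X):=(\operatorname{tr}X^{1/2})^2\ \le\ \operatorname{tr}(A)\operatorname{tr}(A^{-1}X),\qquad\text{with equality if }A\propto X^{1/2}.\tag{9}$$

As a minimum of linear functions, $\phi$ is concave and positively homogeneous. It is also monotone in the semidefinite order.

A standard recursion converts variance into error. Put $r_t:=\mathbb E\|x^t-x^*\|^2$ and $\sigma_t^2:=\mathbb E\|v^t-\nabla F(x^t)\|^2$.

**Proposition 3.** *Let Assumptions 1 and 2 hold. If step 3 of Algorithm 1 is run with any conditionally unbiased gradient estimates, then for all $n\ge1$,*

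$$r_{n+1}\le\frac1{m^2n^2}\sum_{t=1}^n\big(M^2r_t+\sigma_t^2\big).\tag{10}$$

**Proof.** See Appendix A.3. ∎

**Theorem 4.** *Let Assumptions 1–3 hold, fix $k>0$, and run DPSA with $A^t=k\Sigma^{1/2}/s$. It uses $Q=kT$ partial derivatives in expectation, and*

$$\mathbb E\|x^{T+1}-x^*\|^2\le\frac{(\operatorname{tr}\Sigma^{1/2})^2}{m^2Q}+O(Q^{-3/2}).$$

*The implied constant depends only on $m,M,\Sigma,L,D$, and $k$.*

**Proof.** See Appendix A.4. ∎

The leading term does not depend on $k$. Thus any fixed amount of parallel work per iteration is asymptotically free.

### 5.2 Convergence of ADPSA

For the accelerated method we replace Assumption 3 by a covariance bound and obtain a fully explicit guarantee.

**Assumption 4.** We have $\mathcal X=\mathbb R^p$, and there is $\Sigma\succeq0$ such that $\operatorname{Cov}(\nabla f(x,\theta))\preceq\Sigma$ for all $x$.

**Theorem 5.** *Let Assumptions 1, 2, and 4 hold and let $0<\epsilon<\epsilon_0$. ADPSA reaches $\mathbb E F(x^T)-F(x^*)\le\epsilon$ after $T\le1+4\sqrt{M/m}\,\ln(\epsilon_0/\epsilon)$ iterations. The expected number of partial derivatives is at most*

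$$\frac{\operatorname{tr}H^{1/2}}{\sqrt m}\Big(1+4\ln\frac{\epsilon_0}\epsilon\Big)+\frac{4(\operatorname{tr}\Sigma^{1/2})^2}{m\epsilon}.\tag{11}$$

**Proof.** See Appendix B. ∎

The number of iterations has the same order as for Nesterov's method with exact gradients.

When $\Sigma=0$, the theorem replaces the factor $\sum_j\sqrt{H_{jj}}$ of accelerated coordinate descent by $\operatorname{tr}H^{1/2}$, which is smaller unless $H$ is diagonal. This is the factor that coordinate descent would have if it could differentiate along the eigenvectors of $H$. For $H=mI+\mathbf 1\mathbf 1^\top$ with $m=1/p$, the bound falls from order $p^{3/2}\log(1/\epsilon)$ to order $p\log(1/\epsilon)$.

### 5.3 Convergence of Adaptive DPSA

The learned matrices perform almost as well as the best fixed matrix for the trajectory.

**Lemma 6.** *Suppose that $\mathbb E[\|\nabla f(x,\theta)\|^2\,\mathbf 1\{\|\nabla f(x,\theta)\|^2>\beta\}]\le\eta$ on $\mathcal X$. Then Algorithm 3 satisfies, for all $n\le T$,*

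$$\sum_{t=1}^n\sigma_t^2\le\frac1k\sqrt{1+\frac{\beta+\eta}\delta}\ \ \phi\Big(\sum_{t=1}^n\mathbb E R(x^t)+\Big(n\eta+\frac\delta\rho\Big)I\Big).\tag{12}$$

**Proof.** See Appendix C.1. ∎

**Theorem 7.** *Let Assumptions 1–3 hold and suppose that $\mathbb E\|\nabla f(x,\theta)\|^4\le\Gamma^4$ on $\mathcal X$. Run Algorithm 3 with fixed $k$ and*

$$\rho=T^{-1/4},\qquad\beta=\Gamma^2/\rho,\qquad\eta=\rho\,\Gamma^2,\qquad\delta=\Gamma^2/\rho^2 .$$

*It uses $Q=(k+\rho p)T$ partial derivatives in expectation, and*

$$\mathbb E\|x^{T+1}-x^*\|^2\le\frac{(\operatorname{tr}\Sigma^{1/2})^2}{m^2Q}+O(Q^{-5/4}).$$

*The implied constant depends only on $m,M,\Sigma,L,D,k$, and $\Gamma$.*

**Proof.** See Appendix C.2. ∎

The leading term is that of Theorem 4, although the algorithm is given neither $\Sigma$ nor $H$.

### 5.4 Lower Bounds

Consider an arbitrary randomized algorithm with access to independent samples $\theta_1,\theta_2,\dots$. A *query* consists of an index $i$, a point $x$, and a direction $d$, and it returns $d^\top\nabla f(x,\theta_i)$. The algorithm may revisit samples and may choose its queries and its stopping time adaptively. Partial derivatives are the queries in which $d$ is a coordinate vector.

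We call the algorithm a *partition method* if each sample is used for a single block of a fixed partition, and each evaluation computes all partial derivatives in that block. RAPSA and its quasi-Newton and asynchronous variants are partition methods. So is every method based on full stochastic gradients, with $B=1$.

**Theorem 8.** *Let $\Sigma\succ0$ and let $\mathcal X$ be compact and convex with nonempty interior. Consider the problems*

$$f(x,\theta)=\tfrac m2\|x\|^2-\theta^\top x,\qquad\theta\sim\mathcal N(mx^*,\Sigma),\qquad x^*\in\mathcal X.\tag{13}$$

*If an algorithm makes at most $Q$ queries in expectation on each of them, then its output $\hat x$ satisfies*

$$\sup_{x^*\in\mathcal X}\mathbb E\|\hat x-x^*\|^2\ge(1-o(1))\frac{(\operatorname{tr}\Sigma^{1/2})^2}{m^2Q}$$

*as $Q\to\infty$, uniformly over algorithms. For partition methods, the bound holds with $\operatorname{tr}\Sigma^{1/2}$ replaced by $\sum_b\sqrt{p_b\operatorname{tr}\Sigma_{bb}}$.*

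**Proof.** See Appendix D.1. ∎

The problems (13) have $R(x)=\Sigma+m^2(x-x^*)(x-x^*)^\top$. They satisfy Assumptions 1–3 whenever $H\succeq mI$ and $L\ge m^2D$, and they have bounded fourth moments. Theorems 4 and 8 therefore give our main result.

**Corollary 9.** *Fix $m>0$, $H\succeq mI$, $\Sigma\succ0$, a set $\mathcal X$ as in Theorem 8, and $L\ge m^2D$. Let $\mathcal E(Q)$ be the minimax mean squared error over the problems satisfying Assumptions 1–3, with $Q$ partial derivatives in expectation. Then*

$$\lim_{Q\to\infty}Q\,\mathcal E(Q)=\frac{(\operatorname{tr}\Sigma^{1/2})^2}{m^2}.$$

*The limit is the same if arbitrary directional derivatives are allowed.*

Viewed as unconstrained problems, the instances (13) also satisfy Assumption 4. Their objective error is $\frac m2\|\hat x-x^*\|^2$. Hence, for $\Sigma\succ0$, the second term of (11) is optimal within a factor $8$ as $\epsilon\to0$. We do not claim a matching lower bound for the first term.

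## 6. Applications

We now specialize the results to the two learning problems on which RAPSA was tested. In both, $\theta=(z,y)$ consists of a feature vector and a response. We assume that $C:=\mathbb E[zz^\top]\succ0$ and denote its eigenvalues by $c_1,\dots,c_p$.

### 6.1 Linear Regression

In regression, directions with large noise also have large curvature. To use this, we replace the scalar $m$ by a matrix $G\succ0$. Let $\mathcal J$ be the convex hull of the matrices $[\Sigma]_S^{-1}/|S|$ over nonempty $S$, and define

$$\Psi(G,\Sigma):=\min\{\operatorname{tr}(G^{-1}J^{-1}):J\in\mathcal J,\ J\succ0\}.$$

This is a design problem of the kind considered by Schaden and Ullmann (2020), with $2^p-1$ variables.

**Theorem 10.** *Let $\mathcal X$ be as in Theorem 8, let $0\prec G\preceq H$, and let $L\ge\|G\|^2D$. Consider the problems satisfying Assumptions 1–3, with strong convexity replaced by convexity of $F-\frac12\|\cdot\|_G^2$. With $Q$ partial derivatives in expectation, the minimax value of $\mathbb E\|\hat x-x^*\|_G^2$ is $(1+o(1))\Psi(G,\Sigma)/Q$. If $G=mI+a\Sigma$ with $m>0$ and $a\ge0$, then*

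$$\Psi(G,\Sigma)=\big(\operatorname{tr}(G^{-1/2}\Sigma^{1/2})\big)^2 .$$

**Proof.** See Appendix D.2. ∎

Take $f=\frac12(z^\top x-y)^2+\frac m2\|x\|^2$ with bounded data and $x^*$ interior to $\mathcal X$, and suppose that $\mathbb E[(z^\top x^*-y)^2\mid z]\le\varsigma^2$. The upper bound in Theorem 10 applies with $G=C+mI$ and $\Sigma=\varsigma^2C$. It gives an objective error of at most

$$(1+o(1))\frac{\varsigma^2}{2Q}\Big(\sum_i\sqrt{\frac{c_i}{c_i+m}}\Big)^2 .$$

Full gradients correspond to $J=\Sigma^{-1}/p$. They replace the squared sum by $p\sum_ic_i/(c_i+m)$, which is never smaller and grows with $p$ however fast the spectrum decays.

### 6.2 Logistic Regression

Take $f=\log(1+e^{-yz^\top x})+\frac m2\|x\|^2$ with $y\in\{-1,1\}$. Assumptions 2 and 4 hold with $H=C/4+mI$ and $\Sigma=C$. By Theorem 5, accuracy $\epsilon$ costs at most

$$\Big(p+\frac{\sum_i\sqrt{c_i}}{2\sqrt m}\Big)\Big(1+4\ln\frac{\epsilon_0}\epsilon\Big)+\frac{4(\sum_i\sqrt{c_i})^2}{m\epsilon}$$

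partial derivatives in expectation. The usual bound for SGD has order $p\sum_ic_i/(m\epsilon)$. When $\sum_i\sqrt{c_i}$ is bounded, the dimension multiplies only $\log(1/\epsilon)$ in our bound, whereas it multiplies $1/\epsilon$ in that of SGD.

## 7. Conclusions

A doubly stochastic method must decide which coordinates share a sample. We showed that a determinantal choice is optimal, and that the resulting minimax constant is $(\operatorname{tr}\Sigma^{1/2})^2/m^2$. No partition method attains it unless $\Sigma$ is diagonal, and the loss can approach a factor $p$. The optimal rule can be learned during the run, and the same estimator yields an accelerated method governed by $\operatorname{tr}H^{1/2}$.

Two questions remain. One is whether the first term of (11) can be improved. The other is how far the arithmetic per job can be reduced for structured sampling matrices.

## Appendix A. Proofs of Results Leading to Theorem 4

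### A.1 Proof of Lemma 1

The integrand in (4) is bounded and is $O(u^{-2|S|})$ at infinity, so the weights are finite. For any square matrix $C$, expansion in principal minors gives

$$\det(C+\lambda I)=\lambda^p+\sum_{S\ne\emptyset}\lambda^{p-|S|}\det C_{SS}.\tag{14}$$

Differentiate with respect to the entries of $C$ at a positive definite matrix, and divide by $\det(C+\lambda I)$. For $\lambda>0$ this gives the formula of Mutný et al. (2020),

$$(C+\lambda I)^{-1}=\sum_{S\ne\emptyset}\frac{\lambda^{p-|S|}\det C_{SS}}{\det(C+\lambda I)}\,[C]_S^{-1}.\tag{15}$$

Set $C=A^2$ and $\lambda=u^2$, and integrate over $u$. Diagonalizing $A$ shows that $\frac2\pi\int_0^\infty(A^2+u^2I)^{-1}du=A^{-1}$, which proves the first claim. Multiplying that claim by $A^2$ and taking traces proves the second, by (3).

Finally, (14) and the inequality $\det(I+A^2/u^2)\ge1+\|A\|_F^2/u^2$ yield

$$Z_A=\frac2\pi\int_0^\infty\Big(1-\frac1{\det(I+A^2/u^2)}\Big)du\ge\frac2\pi\int_0^\infty\frac{\|A\|_F^2}{u^2+\|A\|_F^2}\,du=\|A\|_F.$$

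### A.2 Proof of Proposition 2

The expected cost is $\sum_S\nu_A(S)|S|=\operatorname{tr}A$. Let $Y=A[A^2]_S^{-1}g$ be the contribution of one job, where $g=\nabla f(x,\theta)$ is independent of $S$. A sum of $\mathrm{Poisson}(Z_A)$ independent copies of $Y$ has mean $Z_A\mathbb EY$ and covariance $Z_A\mathbb E[YY^\top]$.

By (7), the mean is $AA^{-1}\mathbb Eg=\nabla F(x)$. By (3), we have $\|Y\|^2=g^\top[A^2]_S^{-1}g$. Applying (7) again gives

$$Z_A\,\mathbb E\|Y\|^2=\mathbb E[g^\top A^{-1}g]=\operatorname{tr}(A^{-1}R(x)).$$

### A.3 Proof of Proposition 3

Optimality gives $x^*=\Pi_{\mathcal X}(x^*-\gamma^t\nabla F(x^*))$. Since the projection is nonexpansive and $v^t$ is conditionally unbiased,

$$r_{t+1}\le\mathbb E\big\|x^t-x^*-\gamma^t(\nabla F(x^t)-\nabla F(x^*))\big\|^2+(\gamma^t)^2\sigma_t^2 .$$

The gradient is $m$-strongly monotone and $M$-Lipschitz, so

$$r_{t+1}\le(1-2m\gamma^t)r_t+(\gamma^t)^2(M^2r_t+\sigma_t^2).$$

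Multiply by $t^2$ and use $t^2-2t\le(t-1)^2$ to obtain

$$t^2r_{t+1}\le(t-1)^2r_t+(M^2r_t+\sigma_t^2)/m^2 .$$

Summing over $t\le n$ gives (10).

### A.4 Proof of Theorem 4

Let $A=k\Sigma^{1/2}/s$. Each iteration has expected cost $\operatorname{tr}A=k$. Proposition 2 and Assumption 3 give

$$\sigma_t^2\le s^2/k+L\operatorname{tr}(A^{-1})\sqrt{r_t}.$$

Since $r_t\le D^2$, the summands in (10) are bounded, and so $r_t=O(1/t)$. Substituting this estimate back into (10) gives

$$r_{T+1}\le\frac{Ts^2/k+O(\sqrt T)}{m^2T^2}=\frac{s^2}{m^2Q}+O(Q^{-3/2}).$$

## Appendix B. Proof of Theorem 5

We use the usual potential for randomized acceleration, as in Allen-Zhu et al. (2016) and Vaswani et al. (2019):

$$\Phi_t:=F(x^t)-F(x^*)+\tfrac m2\|w^t-x^*\|^2 .$$

Condition on the past and drop the superscript $t$. Put $g=\nabla F(\tilde x)$ and $\xi=g^\top H^{-1/2}g$.

**Second moment.** Assumption 4 gives $R(\tilde x)\preceq gg^\top+\Sigma$. Since $A\succeq H^{1/2}/\sqrt M$, we have $g^\top A^{-1}g\le\sqrt M\xi$. Also $\|g\|^2\le\sqrt M\xi$.

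If $s>0$, then $A\succeq c\,\Sigma^{1/2}$ with $c=s/(\sqrt{Mm}\,\epsilon_t)$. Hence $\Sigma^{1/4}A^{-1}\Sigma^{1/4}\preceq I/c$, and $\operatorname{tr}(A^{-1}\Sigma)\le s/c=\sqrt{Mm}\,\epsilon_t$. This bound is trivial if $s=0$. Proposition 2 now yields

$$\mathbb E\|v\|^2\le2\sqrt M\,\xi+\sqrt{Mm}\,\epsilon_t .\tag{16}$$

**One iteration.** Assumption 2 gives

$$\mathbb EF(x^{t+1})\le F(\tilde x)-\frac{\xi}{2\sqrt M}+\frac{\mathbb E\|v\|^2}{8M}.\tag{17}$$

Let $\bar w=(1-\tau)w+\tau\tilde x$. By convexity of the squared norm and the identity $\tau^2/(2m)=1/(8M)$,

$$\tfrac m2\mathbb E\|w^{t+1}-x^*\|^2\le(1-\tau)\tfrac m2\|w-x^*\|^2+\tau\tfrac m2\|\tilde x-x^*\|^2-\tau g^\top(\bar w-x^*)+\frac{\mathbb E\|v\|^2}{8M}.\tag{18}$$

Since $\tau(w-\tilde x)=\tilde x-x$, convexity and strong convexity give

$$\begin{aligned}-\tau g^\top(\bar w-x^*)&=(1-\tau)g^\top(x-\tilde x)+\tau g^\top(x^*-\tilde x)\\&\le(1-\tau)F(x)+\tau F(x^*)-F(\tilde x)-\tau\tfrac m2\|\tilde x-x^*\|^2 .\end{aligned}$$

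Insert this into (18), add (17), and apply (16). The result is

$$\mathbb E\Phi_{t+1}\le(1-\tau)\Phi_t+\frac{\mathbb E\|v\|^2-2\sqrt M\xi}{4M}\le(1-\tau)\Phi_t+\frac\tau2\epsilon_t .$$

Strong convexity gives $\Phi_0\le\epsilon_0$. Taking full expectations, induction shows that $\mathbb E\Phi_t\le\epsilon_t$ for all $t$.

**Cost.** Let $T$ be the first index with $\epsilon_T\le\epsilon$. Then $T\le1+(2/\tau)\ln(\epsilon_0/\epsilon)$, and summing a geometric series gives $\sum_{t<T}1/\epsilon_t\le2/(\tau\epsilon)$. The expected cost is

$$\sum_{t<T}\operatorname{tr}A^t\le\frac{T\operatorname{tr}H^{1/2}}{\sqrt M}+\frac{s^2}{\sqrt{Mm}}\cdot\frac2{\tau\epsilon}.$$

Using $2/\tau=4\sqrt{M/m}$ and $M\ge m$ gives (11).

## Appendix C. Proofs of Results Leading to Theorem 7

### C.1 Proof of Lemma 6

Put $W_t:=k(A^t)^{-1}=\operatorname{tr}(V_t^{1/2})V_t^{-1/2}$, $\Delta_t:=V_{t+1}-V_t$, and $\omega:=1+(\beta+\eta)/\delta$.

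We have $0\preceq\Delta_t\preceq(\beta+\eta)I$ and $V_t\succeq\delta I$, so $V_t\preceq V_{t+1}\preceq\omega V_t$. Operator monotonicity of the square root then gives $W_t\preceq\sqrt\omega\,W_{t+1}$. By (9),

$$\phi(V_{t+1})=\operatorname{tr}(W_{t+1}V_{t+1}),\qquad \phi(V_t)\le\operatorname{tr}(W_{t+1}V_t).$$

Therefore

$$\operatorname{tr}(W_t\Delta_t)\le\sqrt\omega\,\big(\phi(V_{t+1})-\phi(V_t)\big).\tag{19}$$

Let $\mathcal F^t$ be the history before iteration $t$. The hypothesis of the lemma gives

$$\rho R(x^t)\preceq\mathbb E[\Delta_t\mid\mathcal F^t]\preceq\rho\,(R(x^t)+\eta I).\tag{20}$$

By (8) and the left inequality in (20), $\rho k\sigma_t^2\le\mathbb E\operatorname{tr}(W_t\Delta_t)$. Summing (19) and using concavity of $\phi$, we obtain

$$\rho k\sum_{t\le n}\sigma_t^2\le\sqrt\omega\,\phi(\mathbb EV_{n+1}).$$

The right inequality in (20), together with monotonicity and homogeneity of $\phi$, gives (12).

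### C.2 Proof of Theorem 7

The tail expectation in Lemma 6 is at most $\Gamma^4/\beta=\eta$, so the lemma applies. Our parameters give $\sqrt\omega\le1+\rho$ and $\delta/\rho=\rho\,\Gamma^2T$. Since $R$ is bounded on $\mathcal X$, (12) shows that $\sum_{t\le n}\sigma_t^2=O(n+\rho T)$.

By (10), $r_{n+1}=O(1/n)$ for $\rho T\le n\le T$. Bounding the earlier terms by $D^2$ gives

$$\sum_{t\le T}\big(r_t+\sqrt{r_t}\big)=O(\rho T).$$

Assumption 3 now yields $\sum_{t\le T}\mathbb ER(x^t)\preceq T(\Sigma+O(\rho)I)$. Since $\Sigma\succ0$, a second application of (12) gives

$$\sum_{t\le T}\sigma_t^2\le(1+O(\rho))\,Ts^2/k .$$

Thus (10) gives $r_{T+1}\le(1+O(\rho))s^2/(m^2kT)$. The claim follows because $Q=(1+O(\rho))kT$ and $\rho=T^{-1/4}$.

## Appendix D. Proofs of Theorems 8 and 10

### D.1 Proof of Theorem 8

**Reduction to a Gaussian prior.** Projecting the output onto $\mathcal X$ does not increase its error, so assume that $\hat x\in\mathcal X$. Stop the algorithm before any evaluation that would take it beyond $Q^3$ queries, and let it output a fixed point of $\mathcal X$ in that case. By Markov's inequality, this increases its risk on (13) by at most $D^2/Q^2$.

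Let $x^c$ be an interior point of $\mathcal X$. For the first claim set $\Sigma_0=\Sigma$. For the second, let $\Sigma_0$ be the block diagonal part of $\Sigma$. Draw

$$\mu\sim\mathcal N\big(mx^c,\ \Sigma_0/\sqrt Q\big),$$

put $x^*=\mu/m$, and run the stopped algorithm on samples from $\mathcal N(\mu,\Sigma)$.

The event $x^*\notin\mathcal X$ has probability $O(e^{-c\sqrt Q})$ for some $c>0$. By Cauchy–Schwarz, it contributes $o(1/Q)$ to the Bayes risk. It therefore suffices to bound the Bayes risk from below. Moreover, the number $q$ of queries satisfies $\mathbb Eq\le Q+o(1)$ under this prior.

**The posterior.** Condition on the internal randomness of the algorithm, and label the samples in order of first use. The vector consisting of $\mu$ and the first $\lceil Q^3\rceil$ samples is Gaussian. Each query reveals one linear functional $d^\top\theta_i$ of this vector.

Given the previous answers, both the next functional and the decision to stop are fixed. By induction on the number of queries, the final posterior is therefore the one that would result if the realized functionals had been chosen in advance.

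For each queried sample $i$, let the columns of $U_i$ be a basis for the span of the directions used on it. For fixed $U_i$ and given $\mu$, the vectors $U_i^\top\theta_i$ are independent with laws $\mathcal N(U_i^\top\mu,U_i^\top\Sigma U_i)$. The posterior of $\mu$ is thus Gaussian with precision

$$J=\sqrt Q\,\Sigma_0^{-1}+\sum_iU_i(U_i^\top\Sigma U_i)^{-1}U_i^\top .\tag{21}$$

The Bayes risk is at least $\mathbb E\operatorname{tr}(J^{-1})/m^2$.

**Arbitrary algorithms.** We have $\operatorname{tr}(\Sigma J)=p\sqrt Q+\sum_i\operatorname{rank}U_i\le p\sqrt Q+q$. Apply (9) with $A=J^{-1}$, and then Jensen's inequality:

$$\mathbb E\operatorname{tr}(J^{-1})\ge\mathbb E\frac{s^2}{p\sqrt Q+q}\ge\frac{s^2}{p\sqrt Q+Q+o(1)}.$$

This proves the first claim.

**Partition methods.** If $n_b$ samples are used on block $b$, then $\sum_bp_bn_b\le q$. The matrix $J$ is block diagonal, with blocks $(\sqrt Q+n_b)\Sigma_{bb}^{-1}$. By Cauchy–Schwarz,

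$$\operatorname{tr}(J^{-1})=\sum_b\frac{\operatorname{tr}\Sigma_{bb}}{\sqrt Q+n_b}\ge\frac{\big(\sum_b\sqrt{p_b\operatorname{tr}\Sigma_{bb}}\big)^2}{p\sqrt Q+q}.$$

Jensen's inequality proves the second claim.

### D.2 Proof of Theorem 10

By (3), $\mathcal J$ consists of the nonnegative combinations $J$ of the matrices $[\Sigma]_S^{-1}$ that satisfy $\operatorname{tr}(\Sigma J)=1$. The minimum defining $\Psi$ is attained, because $\mathcal J$ is compact, contains $\Sigma^{-1}/p$, and the objective diverges at singular matrices.

**Upper bound.** Let $J=\sum_S\nu(S)[\Sigma]_S^{-1}$ be a minimizer, so that $\sum_S\nu(S)|S|=1$. Generate jobs as in Section 2 with the weights $\nu$, and set

$$v=J^{-1}\sum_i[\Sigma]_{S_i}^{-1}\nabla f(x,\theta_i).$$

This estimate is unbiased and has expected cost $1$. Assumption 3 gives $R(x)\preceq(1+L'\|x-x^*\|)\Sigma$ with $L'=L/\lambda_{\min}(\Sigma)$. By (3) and the covariance formula in Appendix A.2,

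$$\operatorname{Cov}(v)\preceq(1+L'\|x-x^*\|)\,J^{-1}.$$

In the variable $G^{1/2}x$, the objective is smooth and $1$-strongly convex. Its gradient estimate $G^{-1/2}v$ has variance at most $(1+L'\|x-x^*\|)\Psi$. Proposition 3 and the argument of Appendix A.4, applied in this variable, give the error $\Psi/Q+O(Q^{-3/2})$.

**Lower bound.** Use $f=\frac12x^\top Gx-\theta^\top x$ with $\theta\sim\mathcal N(\mu,\Sigma)$ and $\mu=Gx^*$. These problems belong to the class when $x^*\in\mathcal X$. Repeat Appendix D.1 with the prior $\mathcal N(Gx^c,\Sigma/\sqrt Q)$. Since $\|\hat x-x^*\|_G^2=\|G\hat x-\mu\|_{G^{-1}}^2$, the Bayes risk is at least $\mathbb E\operatorname{tr}(G^{-1}J^{-1})$.

If $S_i$ is the set of coordinates queried on sample $i$, then (21) becomes $J=\sqrt Q\,\Sigma^{-1}+\sum_i[\Sigma]_{S_i}^{-1}$. Thus $J/\operatorname{tr}(\Sigma J)\in\mathcal J$, and

$$\operatorname{tr}(G^{-1}J^{-1})\ge\frac{\Psi}{p\sqrt Q+q}.$$

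Jensen's inequality completes the lower bound.

**Closed form.** Let $G=mI+a\Sigma$ and $\zeta=\operatorname{tr}(G^{-1/2}\Sigma^{1/2})$. Cauchy–Schwarz gives $\zeta^2\le\operatorname{tr}(G^{-1}J^{-1})\operatorname{tr}(\Sigma J)$ for every $J\succ0$, so $\Psi\ge\zeta^2$.

Since $G$ and $\Sigma$ commute,

$$(\Sigma G)^{-1/2}=\frac2\pi\int_0^\infty(\Sigma+u^2G)^{-1}du=\frac2\pi\int_0^\infty\Big(\Sigma+\frac{mu^2}{1+au^2}I\Big)^{-1}\frac{du}{1+au^2}.$$

By (15), this matrix is a nonnegative combination of the $[\Sigma]_S^{-1}$. Hence $J=(\Sigma G)^{-1/2}/\zeta$ belongs to $\mathcal J$. It satisfies $\operatorname{tr}(G^{-1}J^{-1})=\zeta^2$, so $\Psi=\zeta^2$.

## References

- J. Acharya, C. Canonne, P. Mayekar, and H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? *NeurIPS*, 2021.
- Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *ICML*, 2016.
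- C. Dang and G. Lan. Stochastic block mirror descent methods for nonsmooth and stochastic optimization. *SIAM Journal on Optimization*, 2015.
- M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. Preprint, 2025.
- M. Dereziński and M. Warmuth. Unbiased estimates for linear regression via volume sampling. *NeurIPS*, 2017.
- J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- A. Gasnikov et al. How to look inside the black box: a survey of Yu. E. Nesterov's contributions. arXiv:2611.07114, 2026.
- D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. *Constructive Approximation*, 2019.
- D. Kukliansky and O. Shamir. Attribute efficient linear regression with data-dependent sampling. arXiv:1410.6382, 2014.
- A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 2012.
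- A. Mokhtari, A. Koppel, and A. Ribeiro. A class of parallel doubly stochastic algorithms for large-scale learning. arXiv:1606.04991, 2016.
- M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.
- H. Namkoong, A. Sinha, S. Yadlowsky, and J. Duchi. Adaptive sampling probabilities for non-smooth optimization. *ICML*, 2017.
- Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 2012.
- Y. Nesterov and S. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM Journal on Optimization*, 2017.
- A. Rodomanov and D. Kropotov. A randomized coordinate descent method with volume sampling. *SIAM Journal on Optimization*, 2020.
- M. Safaryan, F. Hanzely, and P. Richtárik. Smoothness matrices beat smoothness constants: better communication compression techniques for distributed optimization. *NeurIPS*, 2021.
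- D. Schaden and E. Ullmann. On multilevel best linear unbiased estimators. *SIAM/ASA Journal on Uncertainty Quantification*, 2020.
- Z. Shen, H. Qian, T. Mu, and C. Zhang. Accelerated doubly stochastic gradient algorithm for large-scale empirical risk minimization. *IJCAI*, 2017.
- S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.
- H. Wang and A. Banerjee. Randomized block coordinate descent for online and stochastic optimization. arXiv:1407.0107, 2014.
- Y. Xu and W. Yin. Block stochastic gradient iteration for convex and nonconvex optimization. *SIAM Journal on Optimization*, 2015.
- P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. *COLT*, 2023.
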